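# Sampling Convex-Constrained, Strongly Log-Concave Posteriors in Their Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider posteriors formed by a Gaussian density and a log-concave factor, restricted to a closed convex set with nonempty interior. Given the constrained mode, our method draws from the Gaussian and then samples among linear combinations of the draws. Its cost is governed by two quantities: $L$, the logarithm of the expected number of trials in rejection sampling from the mode, and $S$, an effective number of parameters. Given upper bounds on both, it reaches total variation error $\epsilon$ with a number of function evaluations polynomial in those bounds and $\log(1/\epsilon)$. There is no further dependence on the dimension, on smoothness, or on the width of the set. We also prove that $S\le 55(1+L)(1+\log m)$ when the log-concave factor and the constraints consist of $m$ terms, each involving one linear predictor. A Gaussian posterior under $m$ linear inequalities of joint probability at least $q$ can therefore be sampled with $\mathrm{poly}\{\log(1/q),\log m,\log(1/\epsilon)\}$ evaluations of the largest violation, whereas discarding infeasible draws may take $1/q$. For arbitrary convex constraints, we obtain a dimension-free bound on $S$ for tempered posteriors, outside a small set of temperatures.

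## 1 Introduction

Order, shape and positivity restrictions are routine in point estimation, where convex solvers handle them at large scale. Posterior sampling under the same restrictions is harder. The simplest exact method draws from the unconstrained posterior and keeps the feasible draws. It is indifferent to the dimension $p$ and to the geometry of the constraint set. However, it needs $1/q$ draws per sample when that set has probability $q$, and $q$ can decay exponentially in the number of binding constraints.

Rosen and Xu (2026) propose to let optimization do the work. Their constrained weighted Bayesian bootstrap solves one randomly weighted problem per sample, and they prove asymptotic normality under smooth equality constraints in fixed dimension. Under inequality constraints, the output can be far from the constrained posterior. In a convex problem, a sample lies on the boundary whenever its unconstrained counterpart is infeasible, and the boundary has posterior probability zero. The total variation error is thus close to one when unconstrained draws are rarely feasible. Projected posteriors (Astfalck et al., 2024) share this feature, while relaxed priors (Duan et al., 2020; Presman and Xu, 2023) change the target. This raises the question of whether a few unconstrained draws, together with convex computations, can give accurate samples when $q$ is tiny.

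Existing guarantees do not settle it. Importance sampling needs a sample size exponential in a Kullback–Leibler divergence or intrinsic dimension (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). Geometric random walks run in polynomial time, but their general membership-query bounds are at least quadratic in $p$ (Cousins and Vempala, 2018; Kook and Vempala, 2026; Liu et al., 2026). Bounds that avoid a power of $p$ rely on Lipschitz conditions (Hairer et al., 2014). The closest such result is that of Gopi et al. (2022), who need about $G^2$ evaluations, up to logarithmic factors, for a convex $G$-Lipschitz perturbation of a Gaussian. A hard constraint has no Lipschitz constant, and a penalty that imitates a slab of probability $q$ needs $G$ of order at least $1/q$.

In this work we give a positive answer for strongly log-concave posteriors, with a cost polynomial in two measures of effective dimension. For Gaussian posteriors under $m$ linear inequalities, the number of evaluations is polynomial in $\log(1/q)$ and $\log m$. The starting point is that every unit-norm linear combination of $N$ independent centered Gaussian draws is again a draw from the same Gaussian. These combinations represent the posterior faithfully once $N$ is polylogarithmic in $1/q$, even when no individual draw is feasible. Convexity lets us search among them efficiently, provided $N$ also exceeds the effective number of parameters.

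Such combinations appear in gradual deformation (Hu, 2000) and, for $N=2$, in elliptical slice sampling (Murray et al., 2010; Gessner et al., 2020). Our proof that they are representative adapts the hypercontractive argument of Klartag and Regev (2011) for random subspaces. What is new, to our knowledge, is the resulting complexity bound and the geometric inequality that controls the effective number of parameters.

## 2 Methods

We consider constrained posteriors of the form
$$
\tilde\pi(\theta)=\mathcal Z^{-1}\,N(\theta;\mu,\Sigma)\,e^{-V(\theta)}\,\mathbf 1(\theta\in\tilde\Theta),\qquad \theta\in\mathbb R^p. \tag{1}
$$
The Gaussian may be a prior, with $V$ the negative log-likelihood. It may also be a conjugate unconstrained posterior, in which case $V=0$ and $\mathcal Z=q$.

**Condition 1 (Convexity).** The matrix $\Sigma$ is positive-definite. The set $\tilde\Theta=\{h\le0\}$ has nonempty interior, where $h:\mathbb R^p\to\mathbb R$ is convex. The function $V:\tilde\Theta\to\mathbb R$ is convex and lower semicontinuous.

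A *query* at $\theta$ returns $h(\theta)$ and, if $\theta$ is feasible, $V(\theta)$. One may take $h$ to be the largest constraint violation, or the distance to $\tilde\Theta$, which costs one projection. We work in exact real arithmetic and assume that one convex solve has supplied the mode $\hat\theta$ of (1).

Write $\theta=\hat\theta+\Sigma^{1/2}x$, and define
$$
U(x)=V(\theta)-V(\hat\theta)+(\theta-\hat\theta)^\top\Sigma^{-1}(\hat\theta-\mu),\qquad f=e^{-U},
$$
with $U=\infty$ at infeasible points. The function $U$ is convex, and optimality of $\hat\theta$ gives $U\ge0=U(0)$. Hence $f\le1$, and $f$ is nonincreasing along rays from the origin.

Let $\gamma=N(0,I_p)$. The posterior law $\nu$ of $x$ has density $f/a$ with respect to $\gamma$, where $a=\int f\,d\gamma$. Moreover,
$$
\mathcal Z=a\exp\{-V(\hat\theta)-\tfrac12(\hat\theta-\mu)^\top\Sigma^{-1}(\hat\theta-\mu)\}. \tag{2}
$$
Our two measures of effective dimension are
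$$
L=\log(1/a),\qquad S=p-\mathbb E_\nu\|x\|^2 .
$$
Both are nonnegative. Rejection sampling from the mode (Maatouk and Bay, 2016) takes $e^L$ trials on average, and (2) gives $L\le\log(1/q)$ when $V=0$. For an unconstrained Gaussian likelihood with precision $H$, $L=\frac12\log\det(I+\Sigma H)$ is the information gain. In the same case, $S=\operatorname{tr}\{\Sigma H(I+\Sigma H)^{-1}\}$ is the effective number of parameters of MacKay (1992).

**Algorithm 1.** *Random section sampler.*

> For $j=0,\dots,t$:
>
> 1. Sample a $p\times N$ matrix $Z$ with independent standard normal entries.
> 2. If $j\ge1$, replace the first column of $Z$ by the current $x$.
> 3. Sample $u$ on the unit sphere of $\mathbb R^N$ with density proportional to $f(Zu)$, and set $x=Zu$.
>
> Output $\hat\theta+\Sigma^{1/2}x$.

Step 3 is an $N$-dimensional problem, but the sphere is not convex. We therefore sample $c$ from the log-concave density proportional to $f(Zc)$ on the unit ball, and accept $u=c/\|c\|$ with probability $f(Zu)/f(Zc)\le1$. The quantity $S$ enters only through the acceptance rate of this step. Lemma 6 in the Supplementary Material gives the precise implementation.

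**Illustrative example.** Restrict $N(0,I_p)$ to the box $|e_i^\top\theta|\le w$ for $i\le m$, where the orthonormal vectors $e_i$ are unknown to the algorithm. Then
$$
L=-m\log\{2\Phi(w)-1\},\qquad S=\frac{2mw\,\Phi'(w)}{2\Phi(w)-1}.
$$
For fixed $m$ and small $w$, rejection takes on the order of $w^{-m}$ draws. Yet any $m+1$ draws have a feasible unit-norm combination, and the cost of Algorithm 1 is polynomial in $m\log(1/w)$.

At the other extreme, let $m=p\to\infty$ and choose $w$ to keep $L$ fixed. All $p$ directions are now constrained alike, so no low-dimensional subspace carries the constraint. Here $S\sim2L\log p$, and the number of queries is polylogarithmic in $p$.

## 3 Theory

Our first result bounds the cost of Algorithm 1 for every posterior of the form (1). The second bounds $S$ in terms of $L$ for a broad class of models. Proofs are in the Supplementary Material.

**Theorem 1.** *Assume Condition 1. Let the mode $\hat\theta$ and numbers $L_0\ge L$, $S_0\ge S$ and $\epsilon\in(0,1)$ be given, and put*
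$$
t=\lceil\log_2(50/\epsilon)\rceil,\qquad \ell=\lceil\max(L_0,t)\rceil,\qquad N=\lceil(128\,\ell t)^2+2S_0\rceil .
$$
*There is a universal constant $C$ for which the following hold.*

*(a) Algorithm 1 can be implemented so that its output is always feasible and has law within $\epsilon$ of $\tilde\pi$ in total variation. It uses at most $(t+1)N$ Gaussian vectors in $\mathbb R^p$, and at most $\{2+L_0+S_0+\log(1/\epsilon)\}^C$ queries.*

*(b) With at most $(2+L_0+S_0+1/\epsilon)^C$ queries, one can estimate $\mathcal Z$ to relative error $\epsilon$ with probability at least $1-\epsilon$.*

**Theorem 2.** *Assume Condition 1. Suppose that $V$, extended by $+\infty$ outside $\tilde\Theta$, equals $\sum_{i=1}^mV_i(A_i\theta)$, where each $A_i$ is a $k\times p$ matrix and each $V_i:\mathbb R^k\to(-\infty,\infty]$ is convex and lower semicontinuous. Then*
$$
S\le55\,(1+L)(k+\log m).
$$
*In particular, let a nondegenerate Gaussian be restricted by $m$ linear inequalities whose joint probability is known to be at least $q$. Given the mode, it can be sampled to total variation error $\epsilon$ with $\mathrm{poly}\{\log(1/q),\log m,\log(1/\epsilon)\}$ queries, in every dimension.*

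Neither theorem requires gradients, a Lipschitz constant, an inscribed ball or a warm start. The dimension affects only the price of a Gaussian draw, of forming a combination of $N$ vectors, and of answering a query. Lemma 4 implies $\mathrm{KL}(\nu\|\gamma)\le L\le \mathrm{KL}(\nu\|\gamma)+S$. Theorem 1 is therefore polynomial in $S$ and in the divergence whose exponential governs importance sampling.

Some polynomial dependence on the effective dimension is necessary. Chewi et al. (2023) show that Gaussians in dimension $d$ with condition number $d^2$ require $d$ queries, up to logarithmic factors, and these targets have $L\le d\log d$ and $S\le d$. Convexity matters as well: nonconvex $G$-Lipschitz perturbations can require a number of evaluations exponential in $G^2$ (arXiv:2612.35381).

The wide box in Section 2 shows that the order $L\log m$ in Theorem 2 cannot be improved. For a standard Gaussian restricted to a polyhedron containing the origin, $Se^{-L}$ is, up to normalization, the total convex influence. De et al. (2024) bound that quantity by $O(\log m)$, which gives $S=O(e^L\log m)$. Theorem 2 replaces $e^L$ by $1+L$.

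For general convex constraints we have a weaker statement. The tempered posterior proportional to $\tilde\pi^{1/T}$ has the form (1) with $T\Sigma$ and $V/T$, and it has the same mode and support as $\tilde\pi$. Denote its effective dimensions by $L_T$ and $S_T$.

**Proposition 1.** *Under Condition 1, $S\le2(pL)^{1/2}$. In addition, $L_T\le L/T$ for $0<T\le1$, and*
$$
\int_0^1S_T\,dT\le2L .
$$
*Consequently, for every $\eta>0$ and all $T\in[1/2,1]$ outside a set of Lebesgue measure at most $\eta$, the tempered posterior can be sampled to error $\epsilon$ with $\mathrm{poly}\{L_0,1/\eta,\log(1/\epsilon)\}$ queries, given the mode and $L_0\ge L$.*

## 4 Examples

### 4.1 Order- and Shape-Constrained Regression

Take a Gaussian prior, a linear model with Gaussian errors of known variance, and $m$ linear inequalities. This includes ordered coefficients and the option pricing model of Rosen and Xu (2026). Let $q_0$ and $q(y)$ be the unconstrained prior and posterior probabilities of $\tilde\Theta$.

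If the data $y$ come from the constrained model, their marginal density is $q(y)/q_0$ times the unconstrained one. Thus $\mathbb E\{1/q(y)\}\le1/q_0$. By Markov's inequality, $L_0=\log(1/q_0)+s$ is a valid input with probability at least $1-e^{-s}$, at every sample size.

Suppose a Gaussian process prior gives positive probability to the shape restriction on its whole domain. Then $q_0$ stays bounded below as the grid is refined, and the number of queries grows only polylogarithmically in $m$. The situation differs for independent, identically distributed centered priors on nonnegative ordered coefficients. There $q_0=2^{-p}/p!$, so a gain requires data that leave most inequalities slack.

### 4.2 Latent Gaussian Models

Logistic, probit, Poisson log-linear and quantile regression under a Gaussian prior satisfy Theorem 2 with $k=1$. Here $m$ counts the observations together with any linear constraints.

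For unconstrained logistic regression, the second derivative of each loss is at most $1/4$. Hence $L\le\frac12\log\det(I+\mathsf K/4)$, where $\mathsf K$ is the prior covariance of the $n$ linear predictors. For a squared exponential kernel on a fixed compact domain, this is polylogarithmic in $n$ (Srinivas et al., 2010). The number of likelihood evaluations per sample is then polylogarithmic in $n$ as well.

### 4.3 Positive Semidefinite Matrices

For a Gaussian restricted to the positive semidefinite $d\times d$ matrices, take $h=-\lambda_{\min}$. Proposition 1 gives $S\le2d\sqrt L$. For bounded $L$ and fixed $\epsilon$, the sections have dimension $O(d)$, although there are $d(d+1)/2$ parameters. Outside a small set of temperatures, their dimension does not depend on $d$.

## 5 Discussion

For Gaussian posteriors under linear inequalities, the cost $1/q$ of discarding infeasible draws can be reduced to a polynomial in $\log(1/q)$ and $\log m$, with no dependence on the dimension in the number of queries. The same method covers log-concave likelihoods and general convex constraints, at a cost that also involves $S$.

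These are complexity results. The constants and the degree of the polynomial are large, the algorithm takes bounds on $L$ and $S$ as input, and we have not tested it numerically. When $L$ is comparable to $p$, existing samplers have better bounds.

Two questions remain open. We have not shown that $S$ can be removed from Theorem 1 for an arbitrary convex set at a prescribed temperature. We also do not know whether sections of dimension nearly linear in $L+S$ suffice.

# Supplementary Material

## A Proof of Main Results

### A.1 Proof Preliminaries

We write $\gamma(g)$ for $\int g\,d\gamma$, and similarly for other measures. If a probability measure $\nu$ has density at most $e^L$ with respect to $\gamma$, Jensen's inequality gives
$$
\nu(\phi)\le L+\log\gamma(e^\phi). \tag{3}
$$
We use three published results without proof.

**Lemma 1 (Nelson, 1973).** *Let $g$ be square-integrable under a standard Gaussian measure, and let $g_j$ be its Hermite component of degree $j$. Then $\|g_j\|_2\le\rho^{-j/2}\|g\|_{1+\rho}$ for $0<\rho\le1$.*

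**Lemma 2 (Prékopa, 1973).** *If $F(x,s)$ is jointly log-concave, then $\int F(x,s)\,dx$ is log-concave in $s$.*

**Lemma 3 (Grötschel et al., 1988; Lovász and Vempala, 2006).** *Let a convex body $K\subset\mathbb R^n$ be given by a membership oracle, together with a center $c$ and radii such that $B(c,r)\subset K\subset B(c,r')$. A point whose law is within $\xi$ of uniform on $K$ in total variation can be generated with a number of oracle calls and operations polynomial in $n$, $\log(r'/r)$ and $\log(1/\xi)$.*

Lemma 3 combines ellipsoidal rounding with hit-and-run. The next lemma explains the role of $S$.

**Lemma 4.** *Under Condition 1, $0\le\nu(U)\le S$, and $\int f(rx)\,\gamma(dx)\le a\,r^{-(L+S)}$ for $0<r\le1$.*

*Proof.* For $s>0$, put
$$
\psi_0(s)=\log\int f(x/s)\,\gamma(dx),\qquad \psi_1(s)=\log\int f(x/s)^s\,\gamma(dx).
$$
Both are finite and equal $-L$ at $s=1$. A change of variables gives
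$$
e^{\psi_0(s)}=s^p\int f(x)e^{-(s^2-1)\|x\|^2/2}\gamma(dx),
$$
so $\psi_0'(1)=S$.

Let $s\ge1$. Since $U(x/s)\le U(x)/s$, Jensen's inequality gives $\psi_0(s)\ge-L+(1-1/s)\nu(U)$. Letting $s\downarrow1$ shows that $S\ge\nu(U)\ge0$.

The function $sU(x/s)$ is jointly convex, so $\psi_1$ is concave by Lemma 2. Since $f\le1$, we have $\psi_1\le\psi_0$ on $[1,\infty)$. The right derivative of $\psi_1$ at $1$ is therefore at most $S$, and $\psi_1(s)\le-L+S(s-1)$. Jensen's inequality also gives $s\psi_0(s)\le\psi_1(s)$. Taking $s=1/r$,
$$
\psi_0(1/r)\le-L+(L+S)(1-r)\le-L+(L+S)\log(1/r).\qquad\square
$$

### A.2 Proof of Proposition 1

For $\lambda>0$, apply (3) with $\phi=\lambda(p-\|x\|^2)$. This gives
$$
\lambda S\le L+p\{\lambda-\tfrac12\log(1+2\lambda)\}\le L+p\lambda^2 .
$$
Optimizing over $\lambda$ yields $S\le2(pL)^{1/2}$.

Let $\nu_T$ have Lebesgue density proportional to $\exp[-\{U(x)+\|x\|^2/2\}/T]$. Then $S_T=p-\nu_T(\|x\|^2)/T$, and
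$$
L_T=\frac p2\log(2\pi T)-\log\int e^{-\{U(x)+\|x\|^2/2\}/T}dx .
$$
Differentiation gives $T\,dL_T/dT=S_T/2-\nu_T(U)/T$. Since $L_T-\nu_T(U)/T=\mathrm{KL}\{\nu_T\|N(0,TI)\}\ge0$,
$$
\frac{d}{dT}(TL_T)\ge\frac{S_T}2\ge0,
$$
where the last step is Lemma 4 for the tempered posterior. Integrating and using $L_T\ge0$ proves $TL_T\le L$ and $\int_0^1S_T\,dT\le2L$.

By Markov's inequality, $S_T\le2L_0/\eta$ outside a set of measure at most $\eta$. For the remaining $T\in[1/2,1]$, apply Theorem 1 with the bounds $2L_0$ and $2L_0/\eta$. $\square$

### A.3 Proof of Theorem 1

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. For a $p\times N$ matrix $Z$, define
$$
Rg(Z)=\int g(Zu)\,\sigma(du).
$$
Unless stated otherwise, probabilities and expectations refer to a standard Gaussian $Z$. The following is a Gaussian version of the argument of Klartag and Regev (2011).

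**Lemma 5.** *Let $\ell$ be an integer, $1\le t\le\ell$, $0<\delta\le1/4$ and $N\ge(16\ell t/\delta)^2$. Suppose $\gamma(|g|)\le1$ and $|g|\le e^\ell$. Then every event $E$ of probability $e^{-t}$ satisfies*
$$
|\mathbb E(Rg\mid E)-\gamma(g)|\le\delta. \tag{4}
$$
*Consequently, $\mathrm{pr}\{|Rg-\gamma(g)|>\delta\}\le2e^{-t}$.*

*Proof.* For unit vectors $u$ and $u'$, the vectors $Zu$ and $Zu'$ are standard Gaussian with correlation $u^\top u'$. Hence $Rg_j$ lies in the degree-$j$ Hermite space of $Z$, and
$$
\|Rg_j\|_2^2=\lambda_j\|g_j\|_2^2,\qquad \lambda_j=\iint(u^\top u')^j\,\sigma(du)\,\sigma(du').
$$
For odd $j$, $\lambda_j=0$. For even $j$,
$$
\lambda_j=\prod_{i=0}^{j/2-1}\frac{2i+1}{N+2i}\le(j/N)^{j/2},
$$
and the product is nonincreasing in $j$. With $\psi=e^t\mathbf 1_E$, the left side of (4) is at most
$$
\sum_{j\ge2,\ j\text{ even}}\lambda_j^{1/2}\,\|g_j\|_2\,\|\psi_j\|_2 .
$$

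We have $\|g\|_{1+\rho}\le e^{\ell\rho}$ and $\|\psi\|_{1+\rho}\le e^{t\rho}$. Apply Lemma 1 to $g$ with $\rho=j/(2\ell)$, and to $\psi$ with $\rho=1/t$. For $2\le j\le2\ell$ this gives
$$
\|g_j\|_2\le(2e\ell/j)^{j/2},\qquad \|\psi_j\|_2\le e\,t^{j/2}.
$$
Put $\kappa=4\ell t/\sqrt N\le\delta/4\le1/16$. For $2\le j\le2\ell$, the $j$th term of the sum is at most
$$
e\{2e\ell t/(jN)^{1/2}\}^{j/2}\le e\kappa^{j/2}.
$$
By the Cauchy–Schwarz inequality, the terms with $j>2\ell$ sum to at most
$$
\lambda_{2\ell}^{1/2}\|g\|_2\|\psi\|_2\le(2\ell/N)^{\ell/2}e^\ell\le\kappa^\ell\le\kappa .
$$
The total is at most $e\kappa/(1-\kappa)+\kappa\le4\kappa\le\delta$, which proves (4).

If either one-sided deviation event had probability above $e^{-t}$, it would contain an event of probability $e^{-t}$ that violates (4). $\square$

From now on, $t$, $\ell$ and $N$ are as in Theorem 1, so Lemma 5 applies with $\delta=1/8$. Define
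$$
W=R(f/a),\qquad \bar f(x)=\int_0^1f(rx)\,Nr^{N-1}dr .
$$
Then $R\bar f(Z)$ is the average of $f(Zc)$ over the unit ball. Since $N\ge2(L+S)$, Lemma 4 gives $\gamma(\bar f)\le2a$.

Call $Z$ *good* if $W(Z)\ge7/8$ and $R\bar f(Z)\le9a/4$. Applying Lemma 5 to $f/a$ and $\bar f/(2a)$ gives
$$
\mathrm{pr}(Z\text{ is not good})\le4e^{-t}. \tag{5}
$$
Let $Q(Z,\cdot)$ be the law of $Zu$ when $u$ has density proportional to $f(Zu)$ with respect to $\sigma$. If $W(Z)=0$, let it be the point mass at $0$.

**Lemma 6.** *There is a procedure that uses a number of queries polynomial in $N$ and always returns a point with $U<\infty$. For every good $Z$, its output is within $e^{-t}$ of $Q(Z,\cdot)$ in total variation.*

*Proof.* Fix a good $Z$. Put $b=\ell+t+3$ and $n=N+b^2$. Let $\Omega\subset\mathbb R^n$ be the product of the unit balls of $\mathbb R^N$ and $\mathbb R^{b^2}$. Volumes below are relative to that of $\Omega$.

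*Reduction to a convex body.* Define
$$
K_*=\{(c,w)\in\Omega:\|w\|\le1-U(Zc)/b^2\},\qquad F(c)=\{1-U(Zc)/b^2\}_+^{b^2}.
$$
The set $K_*$ is convex, and its volume $\omega$ is the average of $F$ over the unit ball. We always have $F(c)\le f(Zc)$. If $U(Zc)\le b$, then also $F(c)\ge f(Zc)/e$, because $\log(1-s)\ge-s-s^2$ on $[0,1/2]$.

Given a uniform point $(c,w)$ of $K_*$, accept $u=c/\|c\|$ with probability
$$
\alpha(c)=\frac{f(Zu)\,\mathbf 1\{U(Zu)\le b\}}{eF(c)} .
$$
This is at most one, since $U(Zc)\le U(Zu)$. An accepted $u$ has density proportional to the numerator. The mean acceptance probability $\bar\alpha$ satisfies
$$
e\,\omega\bar\alpha=\int f(Zu)\mathbf 1\{U(Zu)\le b\}\,\sigma(du)\in[aW-e^{-b},\,aW]. \tag{6}
$$
Since $Z$ is good, the integral is at least $3a/4$, and $\omega\le9a/4$. Therefore $\bar\alpha\ge1/9$ and $\omega\ge3a/(4e)\ge e^{-b}$. The indicator changes the law of $u$ by at most $e^{-b}/(aW)\le\frac87e^{-t-3}$ in total variation.

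*Sampling from $K_*$.* We use nested sampling (Skilling, 2006; Huber and Schott, 2014). Write $H(c)=h(\hat\theta+\Sigma^{1/2}Zc)$, and define on $\Omega$
$$
G(c,w)=\begin{cases}1+H(c), & H(c)>0,\\ \tanh\{\|w\|-1+U(Zc)/b^2\}, & H(c)\le0.\end{cases}
$$
One query evaluates $G$. Its sublevel sets are closed and convex, and $\{G\le0\}=K_*$. Its level sets are null. In the first case this is because $H$ is convex with $H(0)\le0$, and in the second because $\|w\|$ has a continuous distribution.

Start from $K_0=\Omega$. At stage $i$, draw two independent uniform points of $K_i$. If both lie in $K_*$, stop and return the first, which is uniform on $K_*$. Otherwise let $\tau$ be the larger value of $G$, and set $K_{i+1}=\{G\le\tau\}\supset K_*$. Given $\tau$, the other point is uniform on $K_{i+1}$.

The volume of $\{G\le\tau\}$ is that of $K_i$ times the maximum of two independent uniform variables. The successive negative log-volumes therefore form a Poisson process of rate two. Hence
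$$
\text{the number of non-final stages is Poisson with mean }2\log(1/\omega)\le2b. \tag{7}
$$
By Chernoff's bound, more than $8b$ stages occur with probability at most $e^{-4b}$.

To draw from $K_{i+1}$, use Lemma 3 with the other point as center and $r'=3$. Surface area is monotone under inclusion of convex bodies, and the surface area of $\Omega$ is $n$ times its volume. The points of $K_{i+1}$ within distance $r$ of its boundary thus have volume at most $rn$. With $r=\xi e^{-b}/n$, the center is valid except with probability $\xi$. Each call therefore contributes an error of at most $2\xi$.

*Budget.* Make at most $9b$ acceptance trials, each with at most $8b$ stages. Cut off every call to Lemma 3 at its stated bound. Return $Zu$ for the first accepted $u$, and return $0$ if there is none.

There are at most $144b^2$ calls, and we take $\xi=e^{-b}/(288b^2)$. The errors from the indicator, the limit on trials, the limit on stages and the calls sum to at most
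$$
\tfrac87e^{-t-3}+(8/9)^{9b}+9be^{-4b}+e^{-b}\le e^{-t}.
$$
Since $b^2\le N$, the number of queries is polynomial in $N$. $\square$

We now prove the theorem.

*Proof of part (a).* First suppose that Step 3 is exact. Let $Z_x$ be a standard Gaussian matrix with its first column replaced by $x$. Each round after the first has transition operator $P\phi(x)=\mathbb E\,Q\phi(Z_x)$.

*Stationarity.* Call $\Psi$ invariant if $\Psi(ZO)=\Psi(Z)$ for all orthogonal $O$. Each $Rg$ and each $Q\phi$ is invariant. For bounded invariant $\Psi$,
$$
\int\mathbb E\Psi(Z_x)\,\nu(dx)=\mathbb E\{a^{-1}f(Ze_1)\Psi(Z)\}=\mathbb E(W\Psi). \tag{8}
$$
The second equality holds because $e_1$ can be replaced by any unit vector, and we may then average over $\sigma$. Since $W\,Q\phi=R(f\phi/a)$, taking $\Psi=Q\phi$ gives $\nu P=\nu$.

An event $E$ of probability at most $4e^{-t}$ is covered by four events of probability $e^{-t}$. By (4), $\mathbb E(W\mathbf 1_E)\le8e^{-t}$. If $E$ is invariant, (8) then gives
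$$
\int\mathrm{pr}(Z_x\in E)\,\nu(dx)\le8e^{-t}. \tag{9}
$$

*Contraction.* Let $|\phi|\le1$ and $\nu(\phi)=0$. Apply Lemma 5 to $f/a$ and $f\phi/a$. Outside an invariant event of probability at most $4e^{-t}$,
$$
|Q\phi|\le(1/8)/(7/8)=1/7 .
$$
By (9), $P\phi$ is the sum of a function bounded by $1/7$ and a function of $L^1(\nu)$ norm at most $8e^{-t}$. Centering both gives
$$
P\phi=\phi_1+\zeta_1,\qquad \nu(\phi_1)=0,\qquad|\phi_1|\le1/2,\qquad\nu(|\zeta_1|)\le16e^{-t}.
$$
Repeat the argument with $2\phi_1$, and so on. Since $P$ is a contraction on $L^1(\nu)$, the remainders sum geometrically, and
$$
\nu(|P^t\phi|)\le2^{-t}+32e^{-t}. \tag{10}
$$

*Initial law.* Let $\nu_j$ be the law of $x$ after round $j$. For $0\le\psi\le1$, we have $Q\psi\le\frac87R(f\psi/a)$ whenever $W\ge7/8$. Thus $\nu_0(\psi)\le2e^{-t}+\frac87\nu(\psi)$. Applying this to $P^j\psi$ gives
$$
\nu_j(\psi)\le2e^{-t}+\tfrac87\nu(\psi)\qquad(j\ge0). \tag{11}
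$$
For a Borel set $B$, take $\phi=\mathbf 1_B-\nu(B)$. Using (11) with $j=0$ and $\psi=|P^t\phi|$, followed by (10), gives
$$
|\nu_t(B)-\nu(B)|\le\tfrac87\,2^{-t}+39e^{-t}.
$$

*Implementation.* By (5), (9) and (11), the matrix in any given round of the exact chain fails to be good with probability at most $12e^{-t}$. Replace Step 3 by Lemma 6, and couple the two chains. They first separate in any given round with probability at most $13e^{-t}$. The total error is at most
$$
\tfrac87\,2^{-t}+(52+13t)e^{-t}\le50\cdot2^{-t}\le\epsilon .
$$
The cost is that of $t+1$ uses of Lemma 6. $\square$

*Proof of part (b).* By (2), it suffices to estimate $a$. Draw one Gaussian matrix, now with $N=\lceil(128\ell t/\epsilon)^2+2S_0\rceil$. Lemma 5 applies with $\delta=\epsilon/8$. With probability at least $1-4e^{-t}$, the matrix is good and $|W-1|\le\epsilon/8$. On this event, (6) gives
$$
|e\omega\bar\alpha/a-1|\le\epsilon/6 .
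$$

Run the nested procedure $M=\lceil10^4b/\epsilon^3\rceil$ times, at first with exact uniform draws. By (7), half the average number of non-final stages estimates $\log(1/\omega)$ without bias and with variance at most $b/(2M)$. The average of $\alpha(c)$ estimates $\bar\alpha$ without bias and with relative variance at most $9/M$.

By Chebyshev's inequality, except with probability $\epsilon/10$, the first estimate has absolute error at most $\epsilon/6$ and the second has relative error at most $\epsilon/6$. The resulting estimate of $e\omega\bar\alpha$ then lies between $(1-\epsilon)a$ and $(1+\epsilon)a$.

Finally, limit each run to $8b$ stages and use Lemma 3 with $\xi=\epsilon/(320bM)$. This adds at most $Me^{-4b}+\epsilon/10\le\epsilon/5$ to the failure probability. The total failure probability is below $\epsilon$, and the number of queries is polynomial in $N$ and $M$. $\square$

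### A.4 Proof of Theorem 2

We begin with polyhedra. The idea is to project onto a scaled copy of the polyhedron and count the active constraints.

**Lemma 7.** *Let $E_1,\dots,E_m\subset\mathbb R^p$ be subspaces of dimension at most $k$, where $k\ge1$. Let $K$ be a finite intersection of closed half-spaces, each with its normal in some $E_i$. Suppose $\gamma(K)=e^{-L_K}>0$, and let $\mathbb E_K$ denote expectation under $\gamma$ conditioned on $K$. Then*
$$
p-\mathbb E_K\|x\|^2\le55\,(1+L_K)(k+\log m).
$$

*Proof.* Put $\Lambda=k+\log m\ge1$ and $\eta=1/(25\Lambda)$. Let $v(x)$ be $x$ minus its Euclidean projection onto $(1-\eta)K$.

The map $v$ is Lipschitz and piecewise affine. Almost everywhere, its Jacobian is the orthogonal projector onto the span of the normals active at the projected point. Let $d(x)$ be the dimension of that span. The span contains $v(x)$, and it lies in $E_I=\sum_{i\in I}E_i$ for some index set $I=I(x)$ with $|I|\le d(x)$. Let $\chi(x)$ be the squared norm of the projection of $x$ onto $E_{I(x)}$.

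*Step 1: reduction to the mean of $d$.* Consider a facet $\{n^\top x=\beta\}$ of $K$ with outer normal $n$. Since $x-v\in(1-\eta)K$, on this facet
$$
n^\top(v-\eta x)=(1-\eta)\beta-n^\top(x-v)\ge0 .
$$
Apply the divergence theorem on $K$ to $v-\eta x$ times the Gaussian density. The outward flux is nonnegative, so
$$
\eta\,(p-\mathbb E_K\|x\|^2)\le\mathbb E_K(d-x^\top v). \tag{12}
$$

*Step 2: the residual is small on $K$.* If $x\in K$, then $(1-\eta)x\in(1-\eta)K$. The variational inequality for the projection gives $v^\top(v-\eta x)\le0$, that is, $\|v\|^2\le\eta\,x^\top v$. Also $(x^\top v)^2\le\chi\|v\|^2$, because $v\in E_I$. Hence on $K$,
$$
0\le x^\top v\le\eta\chi,\qquad\|v\|^2\le\eta^2\chi. \tag{13}
$$

*Step 3: bounding $d$ by $\chi$.* The map $x\mapsto x+v(x)$ is the gradient of a strongly convex function, so it is injective. Its Jacobian determinant is $2^d$. Changing variables gives
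$$
\int2^{d}\exp(-x^\top v-\|v\|^2/2)\,d\gamma\le1 .
$$
By (3), (13) and $\eta\le1/25$,
$$
(\log2)\,\mathbb E_Kd\le L_K+1.02\,\eta\,\mathbb E_K\chi. \tag{14}
$$

*Step 4: bounding $\chi$ by $d$.* A chi-squared variable $X$ with $j$ degrees of freedom has $\mathbb Ee^{X/4}=2^{j/2}$. Summing over all index sets,
$$
\int e^{\chi/4-\Lambda d}\,d\gamma\le\sum_{I\subset\{1,\dots,m\}}(2^{k/2}e^{-\Lambda})^{|I|}\le(1+1/m)^m\le e .
$$
By (3), $\mathbb E_K\chi\le4(1+L_K+\Lambda\,\mathbb E_Kd)$. Substituting into (14) gives
$$
(\log2-0.1632)\,\mathbb E_Kd\le1.1632\,(1+L_K),
$$
so $\mathbb E_Kd\le2.2(1+L_K)$. The lemma now follows from (12), since $x^\top v\ge0$ on $K$. $\square$

We now prove the full theorem.

*Proof.* Let $\phi_i(x)=V_i\{A_i(\hat\theta+\Sigma^{1/2}x)\}$, and let $E_i$ be the row space of $A_i\Sigma^{1/2}$. The functions $\phi_i$ are all finite on a common open set, so their subdifferentials add (Rockafellar, 1970, Theorem 23.8). Optimality of the mode therefore gives vectors $s_i\in\partial\phi_i(0)$ with
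$$
\sum_is_i=-\Sigma^{-1/2}(\hat\theta-\mu).
$$
Each $s_i$ lies in $E_i$, because $\phi_i$ is constant along $E_i^\perp$. Thus $U=\sum_iU_i$, where
$$
U_i(x)=\phi_i(x)-\phi_i(0)-s_i^\top x
$$
is nonnegative, convex, lower semicontinuous and constant along $E_i^\perp$.

Let $w_1,\dots,w_m$ be independent standard exponential variables with joint law $\mathsf P$. Put $K_w=\bigcap_i\{U_i\le w_i\}$, so that $f(x)=\mathsf P(x\in K_w)$. Then $\nu$ is the mixture of the conditional laws $\gamma(\cdot\mid K_w)$ under
$$
\mathsf M(dw)=a^{-1}\gamma(K_w)\,\mathsf P(dw).
$$

Each $K_w$ is a decreasing limit of polyhedra of the type in Lemma 7. By dominated convergence, the conclusion of that lemma holds for $K_w$ whenever $\gamma(K_w)>0$. Averaging under $\mathsf M$ gives
$$
S\le55\,(k+\log m)\Big\{1+\int\log\frac1{\gamma(K_w)}\,\mathsf M(dw)\Big\}.
$$
By Jensen's inequality, the integral is at most $\log\int\gamma(K_w)^{-1}\,\mathsf M(dw)\le\log(1/a)=L$. This proves the bound on $S$.

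For a Gaussian under $m$ linear inequalities, we have $k=1$, and (2) gives $L\le\log(1/q)$. Theorem 1 with $L_0=\log(1/q)$ and $S_0=55(1+L_0)(1+\log m)$ gives the final claim. $\square$
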